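# On the sharp symmetry threshold in approximate orthogonal diagonalization of symmetric tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of a real symmetric tensor of order $d\ge3$ and dimension $n$ by a sum of $n$ rank-one terms whose factors are orthonormal in each mode. A best approximation of this kind need not be symmetric. We prove that it is symmetric whenever its Frobenius error is less than $\sqrt d$ times the smallest absolute value of its weights. For each $d\ge3$, no larger constant works in all dimensions. We also prove, for any number $p\le n$ of terms and with no assumption on the error, that imposing symmetry multiplies the optimal error by at most $2$ if $d=3$, and by at most $2\sqrt2$ if $d\ge4$.

**Keywords:** symmetric tensors; orthogonally decomposable tensors; approximate diagonalization; maximally diagonal tensors

## 1. Introduction

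Approximate diagonalization of symmetric tensors by orthogonal matrices is a basic step in independent component analysis [5]. One may use a single matrix in all modes, which preserves symmetry, or a separate matrix in each mode. For symmetric matrices, the two choices have the same optimal value. Likewise, by a theorem of Banach [2], every symmetric tensor has a symmetric best rank-one approximation. Li, Usevich and Comon [6] discovered that the corresponding statement for approximate diagonalization fails in order three. We determine how close to exact diagonalizability this failure can occur.

**Notation.** Let $\mathscr S_{n,d}$ be the space of real symmetric tensors of order $d\ge3$ and dimension $n$, and let $\mathscr O_n$ be the orthogonal group. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $e_1,\dots,e_n$ is the standard basis. We write $\mathcal A(x_1,\dots,x_d)=\langle\mathcal A,x_1\otimes\dots\otimes x_d\rangle$. Exterior products carry the Gram determinant inner product, so $\|x\wedge y\|^2=\|x\|^2\|y\|^2-\langle x,y\rangle^2$. A double sum over $k\ne l$ runs over ordered pairs.

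**Contribution.** Let $\mathcal A\in\mathscr S_{n,d}$ and $X_1,\dots,X_d\in\mathscr O_n$, and let $x_{jk}$ be the $k$th column of $X_j$. Put
$$
\lambda_k=\mathcal A(x_{1k},\dots,x_{dk}),\qquad
\mathcal B=\sum_{k=1}^n\lambda_k\,x_{1k}\otimes\dots\otimes x_{dk},\qquad
\mu(\mathcal B)=\min_k|\lambda_k|. \tag{1}
$$
The problem is to maximize
$$
\mathcal F(X_1,\dots,X_d)=\sum_k\lambda_k^2=\|\mathcal A\|^2-\|\mathcal A-\mathcal B\|^2 .
$$
At a maximizer, we call $\mathcal B$ a *best approximation*. It is nearest to $\mathcal A$ among all sums of the form (1) with arbitrary real weights [4]. The symmetric problem is to maximize $f(Q)=\mathcal F(Q,\dots,Q)$. Following [6], we call $\mathcal A$ *maximally diagonal* if $I$ maximizes $f$, and *generally maximally diagonal* if $(I,\dots,I)$ maximizes $\mathcal F$.

For $d=3$, these two classes coincide when $n=2$ [6, Theorem 5.3] and differ when $n=3$ [6, Example 5.5]. Moreover, $\mathcal B$ has a symmetric decomposition if the error is zero [6, Proposition 5.7]; see also [3]. Mickelin and Karaman [7] proved the positive statements in all orders, and gave counterexamples for several notions of orthogonality. The perturbation bounds of [1, 8] for nearly orthogonally decomposable tensors control distances between factors, whereas our question concerns their exact equality.

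We prove the following results.

(i) In every dimension and every order $d\ge3$, a best approximation is symmetric if
$$
\|\mathcal A-\mathcal B\|<\sqrt d\;\mu(\mathcal B). \tag{2}
$$
Optimality in each $X_j$ separately is enough for this conclusion (Theorem 3.1).

(ii) For each $d\ge3$, the constant $\sqrt d$ is the largest one valid for all $n$ (Theorem 3.6).

(iii) A maximally diagonal tensor is generally maximally diagonal if its off-diagonal norm is less than the smallest singular value of its unfolding (Corollary 3.3).

(iv) Without (2), and for any number $p\le n$ of terms, the best symmetric error is at most $2$ times the best general error if $d=3$, and at most $2\sqrt2$ times if $d\ge4$ (Proposition 4.1).

Thus the zero-error hypothesis of [6, Proposition 5.7] is replaced, for $n$ nonzero weights, by the optimal condition of the form (2). As in [6] and [7, Proposition 4.3], we start from the symmetry of the contractions of $\mathcal A$. The new ingredients are a quartic matrix inequality and, for third order, an estimate based on exterior products.

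**Organization.** Section 2 derives constraints on the residual $\mathcal A-\mathcal B$. Section 3 establishes the threshold and discusses its sharpness. Section 4 treats errors of arbitrary size, and Section 5 concludes. The construction proving sharpness is in Appendix A.

## 2. Optimization problem: properties of the residual

### 2.1. Blockwise maximal points

**Definition 2.1.** The tuple $(X_1,\dots,X_d)$ is *blockwise maximal* if each $X_j$ maximizes $\mathcal F$ over $\mathscr O_n$ when the other matrices are fixed.

Every global maximizer is blockwise maximal. Throughout this section we fix a blockwise maximal tuple with $\mu(\mathcal B)=1$. Tensor entries are taken in the orthonormal basis $\{x_{1k_1}\otimes\dots\otimes x_{dk_d}\}$. In this basis, $\mathcal E=\mathcal A-\mathcal B$ is the off-diagonal part of $\mathcal A$. We use two kinds of sets of positions.

- The set $J_i$ consists of the positions with an index $l$ in mode $i$ and a common index $k\ne l$ in all other modes. The entry of a tensor $\mathcal T$ at this position is denoted by $\mathcal T^{(i)}_{lk}$.
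- For $i\ne j$, the set $J_{ij}$ consists of the positions with $l$ in mode $i$, $m$ in mode $j$, and a common index $k\notin\{l,m\}$ in all other modes. The case $l=m$ is allowed.

The sets $J_1,\dots,J_d$ are disjoint, and $J_{ij}$ is disjoint from $J_i\cup J_j$. Let $r_i$ and $r_{ij}$ be the sums of the squared entries of $\mathcal E$ over $J_i$ and $J_{ij}$, and let $R=\|\mathcal E\|^2$.

Let $\mathscr L$ be the linear space of tensors $\mathcal T$ with zero diagonal such that
$$
\lambda_k\mathcal T^{(i)}_{lk}=\lambda_l\mathcal T^{(i)}_{kl}\qquad\text{for all }i\text{ and all }k\ne l. \tag{3}
$$

**Lemma 2.2.** (i) We have $\mathcal E\in\mathscr L$.

(ii) Fix $i\ne j$, and let $M_k$ be the symmetric matrix obtained by contracting $\mathcal A$ with all $x_{hk}$, $h\notin\{i,j\}$. Then
$$
r_j\le\sum_{k\ne l}(x_{il}^{\mathsf T}M_kx_{ik})^2\le r_i+r_{ij}. \tag{4}
$$

*Proof.* (i) Rotate columns $k$ and $l$ of $X_i$ by an angle $\theta$. The derivative of $\mathcal F$ at $\theta=0$ is $2\lambda_k\mathcal E^{(i)}_{lk}-2\lambda_l\mathcal E^{(i)}_{kl}$, and it must vanish.

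(ii) Replacing $X_j$ by $X_i$ cannot increase $\mathcal F$. Hence
$$
r_j=\sum_k\big(\|M_kx_{ik}\|^2-\lambda_k^2\big)\le\sum_k\big(\|M_kx_{ik}\|^2-(x_{ik}^{\mathsf T}M_kx_{ik})^2\big).
$$
The right side is the middle term of (4). That term is at most $\sum_{k\ne l}\|M_kx_{il}\|^2=r_i+r_{ij}$. ∎

### 2.2. Exchanging two modes

Fix $i\ne j$. Let $U=X_i^{\mathsf T}X_j$, and let $C_{ij}$ be $U$ with its diagonal set to zero. Row $k$ and column $k$ of $C_{ij}$ both have squared norm $1-U_{kk}^2$. Put
$$
s_{ij}=\sum_k\lambda_k^2(1-U_{kk}^2).
$$
Then $s_{ij}=0$ exactly when $X_i$ and $X_j$ agree up to the signs of their columns.

Let $\mathcal B^{ij}$ be obtained from (1) by exchanging $x_{ik}$ and $x_{jk}$ in each term. Its entry with $l$ in mode $i$, $m$ in mode $j$ and $k$ in all other modes is
$$
\lambda_kU_{lk}U_{km}, \tag{5}
$$
and its remaining entries vanish. In particular, $\langle\mathcal B,\mathcal B^{ij}\rangle=\|\mathcal B\|^2-s_{ij}$. So $\mathcal B$ is symmetric if and only if all $s_{ij}$ vanish.

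Let $\mathcal V_{ij}$, $\mathcal V_{ji}$ and $\mathcal N_{ij}$ be the restrictions of $\mathcal B^{ij}$ to $J_i$, $J_j$ and $J_{ij}$. A bar denotes orthogonal projection onto $\mathscr L$. Define
$$
\mathcal Z_{ij}=\mathcal Z_{ji}=\bar{\mathcal V}_{ij}+\bar{\mathcal V}_{ji}+\mathcal N_{ij}.
$$

**Lemma 2.3.** (i) We have $\mathcal N_{ij}\in\mathscr L$ and $\|\mathcal N_{ij}\|^2=\sum_k\lambda_k^2\|C_{ij}e_k\|^4$.

(ii) We have $\langle\mathcal E,\mathcal Z_{ij}\rangle=s_{ij}$.

(iii) The tensor $\bar{\mathcal V}_{ij}$ is supported on $J_i$. For fixed $i$, real numbers $t_j$, and $P=\sum_{j\ne i}t_jC_{ij}C_{ij}^{\mathsf T}$,
$$
4\Big\|\sum_{j\ne i}t_j\bar{\mathcal V}_{ij}\Big\|^2\le\sum_{k\ne l}\lambda_k^2P_{kl}^2 .
$$

*Proof.* (i) The norm follows from (5). If $d\ge4$, then $J_{ij}$ meets no $J_h$, so (3) holds trivially. If $d=3$ and $h$ is the third mode, then $(\mathcal N_{ij})^{(h)}_{lk}=\lambda_lU_{kl}U_{lk}$, which satisfies (3).

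(ii) By (i), $\mathcal Z_{ij}$ is the projection of $\mathcal B^{ij}$ onto $\mathscr L$. Lemma 2.2(i) and the symmetry of $\mathcal A$ give
$$
\langle\mathcal E,\mathcal Z_{ij}\rangle=\langle\mathcal A-\mathcal B,\mathcal B^{ij}\rangle=\|\mathcal B\|^2-\langle\mathcal B,\mathcal B^{ij}\rangle=s_{ij}.
$$

(iii) On $J_i$, the projection acts separately on each pair $(\mathcal T^{(i)}_{lk},\mathcal T^{(i)}_{kl})$, projecting it onto the line through $(\lambda_l,\lambda_k)$. For $\mathcal T=\mathcal V_{ij}$, the inner product of these two vectors is
$$
\lambda_k\lambda_l(U_{kk}U_{lk}+U_{kl}U_{ll})=-\lambda_k\lambda_l(C_{ij}C_{ij}^{\mathsf T})_{kl},
$$
because rows $k$ and $l$ of $U$ are orthogonal. Therefore
$$
\Big\|\sum_{j\ne i}t_j\bar{\mathcal V}_{ij}\Big\|^2=\sum_{k<l}\frac{\lambda_k^2\lambda_l^2}{\lambda_k^2+\lambda_l^2}P_{kl}^2\le\sum_{k<l}\frac{\lambda_k^2+\lambda_l^2}{4}P_{kl}^2 .\qquad∎
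$$

### 2.3. A quartic matrix inequality

**Lemma 2.4.** Let $C,C'$ be real $n\times n$ matrices with zero diagonals and columns $c_k,c_k'$. Suppose that, in each matrix, row $k$ and column $k$ have the same norm for every $k$. Put
$$
m_k=\|c_k\|^2+\|c_k'\|^2,\qquad g_k=\|c_k\wedge c_k'\|^2,\qquad P=CC^{\mathsf T}+C'C'^{\mathsf T}.
$$
Then, for any weights $\omega_k\ge1$,
$$
\sum_k\omega_k\Big(\sum_{l:\,l\ne k}P_{kl}^2+2m_k^2+4g_k\Big)\le\Big(\sum_k\omega_km_k\Big)^2. \tag{6}
$$

*Proof.* Let $z_{kl}=(C_{kl},C'_{kl})\in\mathbb R^2$, $p_{kl}=\|z_{kl}\|^2$ and $M=\sum_km_k$. The $k$th row sum and the $k$th column sum of $(p_{kl})$ both equal $m_k$. Also
$$
2g_h=\sum_{k\ne l}\|z_{kh}\wedge z_{lh}\|^2\le\sum_{k\ne l}p_{kh}p_{lh}=m_h^2-\sum_kp_{kh}^2. \tag{7}
$$
For $k\ne l$ we have $P_{kl}=\sum_{h\notin\{k,l\}}\langle z_{kh},z_{lh}\rangle$. Apply Lagrange's identity to this inner product, and keep only the minors formed from the two coordinates of a single $h$. This gives
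$$
P_{kl}^2\le(m_k-p_{kl})(m_l-p_{lk})-\sum_h\|z_{kh}\wedge z_{lh}\|^2. \tag{8}
$$
Summing over $k\ne l$ yields
$$
\sum_{k\ne l}P_{kl}^2\le M^2-3\sum_km_k^2+\sum_{k\ne l}p_{kl}p_{lk}-2\sum_kg_k .
$$
By (7), $\sum p_{kl}p_{lk}\le\sum p_{kl}^2\le\sum_k(m_k^2-2g_k)$. Let $a_k$ denote the bracket on the left of (6). We have shown that $\sum_ka_k\le M^2$.

For fixed $k$, (8) gives $\sum_{l:\,l\ne k}P_{kl}^2\le m_k(M-2m_k)$. Since $4g_k\le m_k^2$, it follows that $a_k\le m_k(M+m_k)\le2Mm_k$. Hence
$$
\sum_k\omega_ka_k\le M^2+2M\sum_k(\omega_k-1)m_k\le\Big(\sum_k\omega_km_k\Big)^2.\qquad∎
$$

**Corollary 2.5.** We have $\|\mathcal Z_{ij}\|^2\le s_{ij}^2/2$. If $s_{ij}>0$, then
$$
r_i+r_j+r_{ij}\ge2\qquad\text{and}\qquad r_i+r_{ij}\ge1. \tag{9}
$$

*Proof.* Apply Lemma 2.4 with $C=C_{ij}$, $C'=0$ and $\omega_k=\lambda_k^2$. By Lemma 2.3,
$$
4\|\bar{\mathcal V}_{ij}\|^2+2\|\mathcal N_{ij}\|^2\le s_{ij}^2 .
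$$
Adding the same inequality with $i$ and $j$ exchanged proves the bound on $\mathcal Z_{ij}$. The Cauchy–Schwarz inequality in Lemma 2.3(ii) then gives the first part of (9). The second part follows from the first and (4). ∎

## 3. The symmetry threshold

**Theorem 3.1.** Let $d\ge3$ and $\mathcal A\in\mathscr S_{n,d}$. Let $(X_1,\dots,X_d)\in\mathscr O_n^d$ be blockwise maximal, and let $\mathcal B$ be as in (1). If
$$
\|\mathcal A-\mathcal B\|<\sqrt d\;\mu(\mathcal B),
$$
then $X_1,\dots,X_d$ agree up to the signs of their columns. In particular, $\mathcal B$ is symmetric.

The hypothesis implies $\mu(\mathcal B)>0$, so we may rescale to $\mu(\mathcal B)=1$. Call modes $i$ and $j$ *equivalent* if $s_{ij}=0$. We assume that there are at least two equivalence classes, and prove in the next two subsections that $R\ge d$.

### 3.1. Tensors of order at least four

*Proof of Theorem 3.1 for $d\ge4$.* The sets $J_i$ and $J_{ij}$, $i<j$, are pairwise disjoint, with one exception. If $d=4$, then $J_{ij}$ and $J_{i'j'}$ meet when $\{i,j\}$ and $\{i',j'\}$ are complementary.

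Join two modes by an edge if they are inequivalent. This graph is connected. Suppose first that $d\ge5$, or that some class has a single element. Choose a spanning tree, taking the star centered at that element if $d=4$. The sets $J_{ij}$ belonging to the edges of this tree are disjoint.

Grow the tree from one of its edges. By (9), this edge and its two endpoints contribute at least $2$ to $R$. Each further vertex, together with the edge attaching it, contributes at least $1$. Thus $R\ge d$.

In the remaining case, $d=4$ and there are two classes of size two. Each vertex lies on two of the four edges, and each position lies in at most two sets $J_{ij}$. Summing the first inequality in (9) over the edges gives $2R\ge8$. ∎

### 3.2. Third order tensors

For $d=3$, each of the sets $J_{ij}$ contains every position with three distinct indices. The preceding count therefore fails, and we must control the inner products of the tensors $\mathcal Z_{ij}$. Put
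$$
\mathcal Y_{ij}=\mathcal Z_{ij}-\bar{\mathcal V}_{ij}=\bar{\mathcal V}_{ji}+\mathcal N_{ij}.
$$
This tensor vanishes on $J_i$.

**Lemma 3.2.** If $d=3$ and $\{i,j,h\}=\{1,2,3\}$, then
$$
\langle\mathcal Y_{ij},\mathcal Y_{ih}\rangle\le\sum_k\lambda_k^2\|C_{ij}e_k\wedge C_{ih}e_k\|^2 .
$$

*Proof.* We may take $(i,j,h)=(1,2,3)$. Write $x_k,y_k,z_k$ for the columns of $X_1,X_2,X_3$. Since $\mathcal N_{12},\mathcal N_{13}\in\mathscr L$ and $J_2\cap J_3=\emptyset$, the projections can be dropped:
$$
\chi:=\langle\mathcal Y_{12},\mathcal Y_{13}\rangle=\langle\mathcal V_{21}+\mathcal N_{12},\ \mathcal V_{31}+\mathcal N_{13}\rangle .
$$
The two tensors on the right are the restrictions of $\mathcal B^{12}$ and $\mathcal B^{13}$ to the positions whose second and third indices differ. The $k$th term of $\mathcal B^{12}$ is supported on third index $k$, and the $l$th term of $\mathcal B^{13}$ on second index $l$. Hence
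$$
\chi=\sum_{k\ne l}\lambda_k\lambda_l\langle y_k,z_l\rangle\langle x_k,y_l\rangle\langle z_k,x_l\rangle .
$$
Let $v_k=x_k\wedge y_k\wedge z_k$. For $k\ne l$, the number $\langle v_k,v_l\rangle$ is the determinant of a $3\times3$ matrix with zero diagonal. Its two terms are the triple product above and the same product with $k$ and $l$ exchanged. Therefore
$$
2\chi=\Big\|\sum_k\lambda_kv_k\Big\|^2-\sum_k\lambda_k^2\|v_k\|^2 .
$$
The coordinate of $v_k$ along $x_a\wedge x_b\wedge x_c$ vanishes unless $k\in\{a,b,c\}$. Each coordinate of $\sum_k\lambda_kv_k$ thus has at most three nonzero summands, and
$$
\Big\|\sum_k\lambda_kv_k\Big\|^2\le3\sum_k\lambda_k^2\|v_k\|^2 .
$$
It follows that $\chi\le\sum_k\lambda_k^2\|v_k\|^2$. Finally, $C_{12}e_k$ and $C_{13}e_k$ are the coordinate vectors, in the basis $X_1$, of the projections of $y_k$ and $z_k$ onto $x_k^\perp$. So $\|v_k\|=\|C_{12}e_k\wedge C_{13}e_k\|$. ∎

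*Proof of Theorem 3.1 for $d=3$.*

**Case 1: three classes.** Let $\mathcal Z=\sum_{i<j}\mathcal Z_{ij}/s_{ij}$, so that $\langle\mathcal E,\mathcal Z\rangle=3$. Expanding the square gives $\|\mathcal Z\|^2=G_1+G_2+G_3$, where
$$
G_1=\Big\|\frac{\bar{\mathcal V}_{12}}{s_{12}}+\frac{\bar{\mathcal V}_{13}}{s_{13}}\Big\|^2+\frac{\|\mathcal N_{12}\|^2}{2s_{12}^2}+\frac{\|\mathcal N_{13}\|^2}{2s_{13}^2}+\frac{2\langle\mathcal Y_{12},\mathcal Y_{13}\rangle}{s_{12}s_{13}},
$$
and $G_2,G_3$ are obtained by permuting the modes.

Use Lemma 2.4 with $C=C_{12}/\sqrt{s_{12}}$, $C'=C_{13}/\sqrt{s_{13}}$ and $\omega_k=\lambda_k^2$. Then $\sum_k\omega_km_k=2$. Lemmas 2.3 and 3.2 give
$$
4G_1\le\sum_k\lambda_k^2\Big(\sum_{l:\,l\ne k}P_{kl}^2+2\|c_k\|^4+2\|c_k'\|^4+8g_k\Big).
$$
Since $\|c_k\|^4+\|c_k'\|^4+2g_k\le m_k^2$, inequality (6) yields $4G_1\le4$. The same holds for $G_2$ and $G_3$. Consequently,
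$$
9=\langle\mathcal E,\mathcal Z\rangle^2\le R\,\|\mathcal Z\|^2\le3R .
$$

**Case 2: two classes.** After permuting modes and changing signs of columns, we have $X_1=X_2$. Then $s:=s_{31}=s_{32}>0$, $C_{31}=C_{32}$ and $\bar{\mathcal V}_{31}=\bar{\mathcal V}_{32}$. Lemma 3.2 gives $\langle\mathcal Y_{31},\mathcal Y_{32}\rangle\le0$. Put $\mathcal Y=\mathcal Y_{31}+\mathcal Y_{32}$. By Corollary 2.5,
$$
2\|\bar{\mathcal V}_{31}\|^2+\|\mathcal Y\|^2\le\|\mathcal Z_{31}\|^2+\|\mathcal Z_{32}\|^2\le s^2 .
$$
Since $\mathcal Y$ vanishes on $J_3$, we obtain
$$
2s=\langle\mathcal E,2\bar{\mathcal V}_{31}+\mathcal Y\rangle\le2\|\bar{\mathcal V}_{31}\|\sqrt{r_3}+\|\mathcal Y\|\sqrt{R-r_3}\le s\sqrt{R+r_3}.
$$
Hence $R+r_3\ge4$.

Let $x_k$ be the columns of $X_1$. The symmetry of $\mathcal A$ and the first inequality in (4) give
$$
R-r_3=\sum_{k\ne l}\|\mathcal A(x_k,x_l,\cdot)\|^2\ge\sum_{k\ne l}\big(\mathcal A(x_k,x_l,x_k)^2+\mathcal A(x_k,x_l,x_l)^2\big)\ge2r_3 .
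$$
Thus $r_3\le R/3$, and $R\ge3$ follows. ∎

### 3.3. Maximally diagonal tensors

The next condition can be checked without solving the nonsymmetric problem. Let $\sigma(\mathcal A)$ be the smallest of the $n$ singular values of the $n\times n^{d-1}$ unfolding of $\mathcal A$.

**Corollary 3.3.** Let $\mathcal A\in\mathscr S_{n,d}$, $d\ge3$, be maximally diagonal. If its off-diagonal part in the standard basis has norm less than $\sigma(\mathcal A)$, then $\mathcal A$ is generally maximally diagonal.

*Proof.* Let $\mathcal B$ be a best approximation. Then $R=\|\mathcal A-\mathcal B\|^2<\sigma(\mathcal A)^2$. Fix $k$. The contraction of $\mathcal A$ with $x_{jk}$ in mode $j$ has squared norm at least $\sigma(\mathcal A)^2$. In the sum of these squared norms over $j$, each off-diagonal entry in the basis of Section 2 is counted at most $d-1$ times. Hence
$$
dR<d\,\sigma(\mathcal A)^2\le d\lambda_k^2+(d-1)R .
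$$
So (2) holds, and Theorem 3.1 gives $\max\mathcal F=\max f=f(I)$. ∎

**Remark 3.4.** A unique best approximation is automatically symmetric, but uniqueness fails well below the threshold. Take $d=3$, $n=2$, $\mathcal A_{111}=\mathcal A_{222}=1$ and $\mathcal A_{112}=\mathcal A_{122}=1/3$. Then $f\equiv2$, so every orthonormal basis gives a best approximation by [6, Theorem 5.3]. For the standard basis, $\mu(\mathcal B)=1$ and $\|\mathcal A-\mathcal B\|^2=2/3$.

### 3.4. Sharpness

**Example 3.5.** The counterexample in [6, Example 5.5] consists of
$$
\mathcal A=\sum_{\pi\in S_3}e_{\pi(1)}\otimes e_{\pi(2)}\otimes e_{\pi(3)},\qquad
\mathcal B=\sum_{k=1}^3e_k\otimes e_{k+1}\otimes e_{k+2},
$$
with indices taken modulo $3$. Contracting $\mathcal A$ with two factors of a term of $\mathcal B$ gives the third factor, so the factor matrices are blockwise maximal. Here $\mathcal B$ is not symmetric, $\mu(\mathcal B)=1$ and $\|\mathcal A-\mathcal B\|=\sqrt3$. This example therefore lies exactly on the threshold of Theorem 3.1.

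The constant is also optimal for global maximizers, in every order.

**Theorem 3.6.** Let $d\ge3$ and $c>\sqrt d$. For all sufficiently large $n$, there is $\mathcal A\in\mathscr S_{n,d}$ such that every best approximation $\mathcal B$ is nonsymmetric and satisfies $\|\mathcal A-\mathcal B\|<c\,\mu(\mathcal B)$.

The proof is given in Appendix A.

## 4. Beyond the threshold

When the error is large, one of the factor matrices still gives a symmetric approximation of comparable quality.

**Proposition 4.1.** Let $\mathcal A\in\mathscr S_{n,d}$ and $1\le p\le n$. Let $\mathcal B=\sum_{k=1}^p\lambda_k\,x_{1k}\otimes\dots\otimes x_{dk}$, where the $\lambda_k$ are arbitrary real numbers and $x_{j1},\dots,x_{jp}$ are orthonormal for each $j$. Put
$$
\gamma_{jk}=\prod_i\langle x_{ik},x_{jk}\rangle,\qquad\mathcal S_j=\sum_{k=1}^p\lambda_k\gamma_{jk}\,x_{jk}^{\otimes d}.
$$
Then $\min_j\|\mathcal A-\mathcal S_j\|^2\le c\,\|\mathcal A-\mathcal B\|^2$, with $c=4$ for $d=3$ and $c=8$ for $d\ge4$.

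*Proof.* Let $\mathcal B_j$ be the symmetrization of $\mathcal B$ over all modes except $j$. Let $\rho_{jk}$ be the squared norm of the symmetrization of $\bigotimes_{i\ne j}x_{ik}$. Orthonormality in mode $j$ gives
$$
\|\mathcal B-\mathcal B_j\|^2=\sum_k\lambda_k^2(1-\rho_{jk}),\qquad\|\mathcal B_j-\mathcal S_j\|^2=\sum_k\lambda_k^2(\rho_{jk}-\gamma_{jk}^2).
$$
We claim that, for each $k$,
$$
\sum_j(1-\gamma_{jk}^2)\le c\sum_j(1-\rho_{jk}). \tag{10}
$$
Let $\delta_{ab}=1-\langle x_{ak},x_{bk}\rangle^2$, and let $\delta$ be its mean over the pairs $a<b$. The left side of (10) is at most $d\min\{1,(d-1)\delta\}$. The symmetrization of $x_{ak}\otimes x_{bk}$ has squared norm $1-\delta_{ab}/2$. For $d=3$, the right side of (10) therefore equals $6\delta$, as required.

Now let $d\ge4$ and $h=\lfloor(d-1)/2\rfloor$. Let $t_j$ be $h/2$ times the mean of $\delta_{ab}$ over the pairs avoiding $j$. By averaging, some $h$ disjoint pairs avoiding $j$ satisfy $\sum\delta_{ab}/2\ge t_j$. Symmetrizing within these pairs first shows that
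$$
\rho_{jk}\le\prod(1-\delta_{ab}/2)\le(1+t_j)^{-1}.
$$
The mean of the $t_j$ is $t=h\delta/2$, and $t_j\le dt/(d-2)\le2t$. Thus $\sum_j(1-\rho_{jk})\ge dt/(1+2t)$. Since $(d-1)\delta\le6t$ and $\min\{1,6t\}\le8t/(1+2t)$, the claim follows.

By (10), $\sum_j\|\mathcal B_j-\mathcal S_j\|^2\le(c-1)\sum_j\|\mathcal B-\mathcal B_j\|^2$. Hence
$$
\begin{aligned}
\sum_j\|\mathcal A-\mathcal S_j\|^2&\le\sum_j\Big(c\|\mathcal A-\mathcal B_j\|^2+\frac{c}{c-1}\|\mathcal B_j-\mathcal S_j\|^2\Big)\\
&\le c\sum_j\big(\|\mathcal A-\mathcal B_j\|^2+\|\mathcal B-\mathcal B_j\|^2\big)=cd\,\|\mathcal A-\mathcal B\|^2 .
\end{aligned}
$$
The last equality holds because each symmetrization is an orthogonal projection fixing $\mathcal A$. ∎

## 5. Conclusions

For real symmetric tensors of any order $d\ge3$, a best orthogonal approximation with $n$ terms is symmetric as long as its error is below $\sqrt d$ times its smallest absolute weight. This is the optimal dimension-independent constant.

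We have not determined the corresponding threshold for best approximations with $p<n$ terms. Blockwise maximality alone cannot give $\sqrt d$ in that case. Indeed, $e_1^{\otimes(d-1)}\otimes e_2$ is a blockwise maximal rank-one approximation of the sum of its $d$ distinct permutations, with error $\sqrt{d-1}$. The optimal constants in Proposition 4.1 are also left open.

## Appendix A. Remaining proofs

*Proof of Theorem 3.6.* Fix $d$ and let $n\to\infty$. All error terms are uniform in the columns and maximizers considered. Put
$$
w=n^{-1/2}(1,\dots,1)^{\mathsf T},\qquad\Pi=I-ww^{\mathsf T},\qquad H=I-2ww^{\mathsf T},\qquad u_i=\Pi e_i .
$$
We start from $\mathcal A_0=\sum_iu_i^{\otimes d}$, a multiple of the regular simplex tensor (see, e.g., [9]). Since
$$
\mathcal A_0(x_1,\dots,x_d)=\sum_i\prod_j(\Pi x_j)_i,
$$
replacing any $X_j$ by $HX_j$ leaves the weights unchanged. At $(I,\dots,I)$, all weights equal
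$$
\lambda_0=(1-1/n)^d+(n-1)(-1/n)^d=1-d/n+O(n^{-2}).
$$
Also $\|\mathcal A_0\|^2=n\lambda_0$. Every best approximation $\mathcal B$ of $\mathcal A_0$ therefore satisfies
$$
\|\mathcal A_0-\mathcal B\|^2\le d+o(1),\qquad\sum_k(1-\lambda_k^2)\le2d+o(1). \tag{11}
$$

**Step 1. Every best approximation of $\mathcal A_0$ has $\mu(\mathcal B)\ge1-o(1)$.** For a unit vector $x$, put $t(x)=\|\Pi x\|_\infty$ and $g(x)=1-\|\Pi x\|_d^{2d}$. Hölder's inequality and the arithmetic–geometric mean inequality give
$$
1-\lambda_k^2\ge\frac1d\sum_jg(x_{jk}). \tag{12}
$$
The number $\|\Pi x\|_d^d$ is at most $t^{d-2}$, and also at most $t^d+(1-t^2)^{d/2}$. Hence
$$
g\ge1-t,\qquad g\ge2d(1-t)-O\big((1-t)^{3/2}\big). \tag{13}
$$
Call a column *good* if $t\ge1-n^{-1/2}$. By (11)–(13), all but $O(\sqrt n)$ columns of each $X_j$ are good.

Fix $k_0$ and $j$, and consider the good columns of $X_j$ with index different from $k_0$. There are $n-b$ of them, where $b=O(\sqrt n)$. For each such column $x$, choose $i$ with $|\langle u_i,x\rangle|=t(x)$. These indices are distinct by Bessel's inequality.

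The Gram matrix of the chosen $u_i$ has the eigenvalue $b/n$ once, and its other eigenvalues equal $1$. Since the columns $x$ are orthonormal, $\sum t(x)$ is at most the sum of the square roots of these eigenvalues. Thus
$$
\sum(1-t(x))\ge1-\sqrt{b/n}=1-o(1).
$$
By (12) and (13), $\sum_{k\ne k_0}(1-\lambda_k^2)\ge2d-o(1)$. Now (11) gives $\lambda_{k_0}^2\ge1-o(1)$.

**Step 2. There are only two candidates for a symmetric best approximation.** Suppose that a best approximation is symmetric. Its weights are nonzero, so by Section 2.2 we may take all $X_j$ equal to one matrix $Q$, with columns $q_k$.

Step 1, (12) and (13) give $t(q_k)=1-o(1)$ for every $k$. Then (11)–(13) give $\sum_k(1-t(q_k))\le1+o(1)$. After permuting the columns and changing their signs, $t(q_k)=\langle u_k,q_k\rangle$. Consequently,
$$
\|\Pi Q-\Pi\|^2=2(n-1)-2\sum_kt(q_k)=o(1).
$$
It follows that $\|\Pi Qw\|=o(1)$. Replacing $Q$ by $HQ$ if necessary, we have $w^{\mathsf T}Qw=1-o(1)$. Hence $K=Q-I$ satisfies $\|K\|=o(1)$.

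Let $\kappa_k=Ke_k$ and $a_k=(\Pi\kappa_k)_k$. Since $K_{kk}=-\|\kappa_k\|^2/2$, we have $|a_k|\le\|\kappa_k\|^2/2+\|\kappa_k\|/\sqrt n$. The coordinates of $\Pi\kappa_k$ sum to zero, so expansion gives
$$
\lambda_k=\sum_i(u_k+\Pi\kappa_k)_i^d=\lambda_0+d\nu a_k+O\big(a_k^2+\|\kappa_k\|^2/n+\|\kappa_k\|^3\big),
$$
where $\nu=(1-1/n)^{d-1}-(-1/n)^{d-1}=1+o(1)$. Therefore
$$
f(Q)-f(I)=2d\nu\lambda_0\operatorname{tr}(\Pi K)+o(1)\|K\|^2 .
$$
The matrix $Q$ has no eigenvalue $-1$, so the nonzero singular values of $K$ occur in equal pairs. Thus $\|Kw\|^2\le\|K\|^2/2$, and
$$
\operatorname{tr}(\Pi K)=-\tfrac12\|K\|^2+\tfrac12\|Kw\|^2\le-\tfrac14\|K\|^2 .
$$
For large $n$, optimality forces $K=0$.

For $\tau\in\{\pm1\}^d$, put
$$
\mathcal B_\tau=\lambda_0\sum_k\bigotimes_{j=1}^d\big(u_k+\tau_jw/\sqrt n\big).
$$
This is the approximation with $X_j=I$ when $\tau_j=1$, and $X_j=H$ when $\tau_j=-1$. We have proved that a symmetric best approximation must be $\mathcal B_\tau$ with $\tau=\pm(1,\dots,1)$.

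**Step 3. Breaking the tie.** Fix $n$ large. By (11) and Step 1, every best approximation of $\mathcal A_0$ satisfies $\|\mathcal A_0-\mathcal B\|<c\,\mu(\mathcal B)$. If none is symmetric, take $\mathcal A=\mathcal A_0$. Otherwise all the $\mathcal B_\tau$ are best approximations, since they have the same error.

The inner product of $\mathcal B_\tau$ with $w^{\otimes d}$ is a fixed positive multiple of $\prod_j\tau_j$. Its inner product with the symmetrization of $w\otimes\sum_iu_i^{\otimes(d-1)}$ is a fixed positive multiple of $\sum_j\tau_j$. So there is a symmetric tensor $\mathcal A_1$ with
$$
\langle\mathcal A_1,\mathcal B_\tau\rangle=\frac1d\sum_j\tau_j-\prod_j\tau_j .
$$
This value is at most $0$ for $\tau=\pm(1,\dots,1)$. It equals $2-2/d$ for $\tau^*=(1,\dots,1,-1)$.

Let $\varepsilon>0$, and let $\mathcal B(\varepsilon)$ be any best approximation of $\mathcal A_0+\varepsilon\mathcal A_1$. Comparing it with $\mathcal B_{\tau^*}$, which is best for $\mathcal A_0$, gives
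$$
\langle\mathcal A_1,\mathcal B(\varepsilon)\rangle\ge2-2/d>0 .
$$
Every accumulation point of $\mathcal B(\varepsilon)$ as $\varepsilon\to0$ is a best approximation of $\mathcal A_0$ satisfying this inequality. By Step 2, it is nonsymmetric.

The set $\mathscr O_n^d$ is compact, and the weights depend continuously on the tensor and the factor matrices. Hence, for small $\varepsilon$, every best approximation of $\mathcal A=\mathcal A_0+\varepsilon\mathcal A_1$ is nonsymmetric and satisfies $\|\mathcal A-\mathcal B\|<c\,\mu(\mathcal B)$. ∎
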